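# THE ORDER OF THE SOLUTIONS OF A QUASI-VARIATIONAL INEQUATION AND THE GLOBAL CONVERGENCE OF MIXED RELAXATION

Claude

*Autonomous unpublished manuscript*

## Introduction -

Started from a supersolution, MIELLOU's mixed relaxation algorithm decreases to a maximal solution of a finite dimensional quasi-variational inequation. There may be many other solutions, and one may start elsewhere. We ask: *can the way in which the solutions are ordered, by itself, prevent the algorithm from converging from every initial vector?*

We answer for irreducible problems whose solutions form a finite lattice, the dimension being free. Paragraph I recalls the problem and the algorithm, and paragraph II states the results. If the obstacle map is only half-continuous, every finite lattice is compatible with convergence from all initial vectors. If it is continuous, the compatible lattices are exactly the N-free ones whose "long" intervals are contractible. It follows that a certain arrangement of 22 solutions does occur and always forces non-convergence from some initial vector, and that compatibility is undecidable.

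Paragraph III proves that the conditions are necessary. Paragraph IV constructs the required problems.

## § I - BACKGROUND : the problem ; the mixed algorithm ; irreducibility -

Let $K=\mathbb R^\beta_+$ and $e=(1,\dots,1)$, and let $|\cdot|$ be the maximum norm. We write $x<y$ if $x\le y$ and $x\ne y$, and $x\ll y$ if $x_i<y_i$ for all $i$. The symbols $\wedge,\vee$ and the boxes $[x,y]$ refer to $\mathbb R^\beta$. A map is *strongly isotone* if $x<y$ implies $F(x)\ll F(y)$.

We keep MIELLOU's hypotheses:

- $\mathcal A$ is a continuous L-application. That is, $\mathcal A_i$ is antitone in $x_j$ for $j\ne i$, and for some diagonal matrix $\Lambda\ge0$ the map $\mathcal A+\Lambda$ is a bijection of $\mathbb R^\beta$ with isotone inverse.
- $\Phi:K\to K$ is isotone and half-continuous on the right: $u^p\downarrow u$ implies $\Phi(u^p)\downarrow\Phi(u)$.

Given $f\in\mathbb R^\beta$, the problem is to find $u$ such that

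$$u\in[0,\Phi(u)],\qquad(\mathcal A(u)-f,\,v-u)\ge0\quad\forall v\in[0,\Phi(u)].\tag{1.1}$$

**The mixed algorithm -** Its *parameters* are a splitting into $\alpha$ blocks, an integer $r\ge1$, and numbers $\omega_j\in[0,1]$, $\theta_j\ge0$. It is required that $\theta_j$ bound the entries of $\Lambda$ in block $j$. If $\omega_j<1$, it is also required that $(1-\omega_j)d_j\le\theta_j$, where $d_j>0$ is such that the block $\mathcal A^j$ grows by at most $d_jz$ when its $j$-th argument grows by $z\ge0$.

For $w,w'\in K$, let $G_j(w,w')$ be the vector $u_j\in[0,\Phi^j(w')]$ such that, for all $v_j$ in this box,

$$\big(\mathcal A^j(w_1,\dots,\omega_ju_j+(1-\omega_j)w_j,\dots,w_\alpha)+\theta_j(u_j-w_j)-f^j,\ v_j-u_j\big)\ge0.\tag{1.2}$$

Step $p$ changes only the block $j=(p\bmod\alpha)+1$:

$$u_j^{p+1}=G_j(u^p,u^{p-k(p)}),\qquad k(p)=p\bmod r\alpha.\tag{1.3}$$

We use Proposition 1 of MIELLOU: $G$ is well defined and isotone in both arguments, and the solutions of (1.1) are the fixed points of $w\mapsto G(w,w)$. By TARSKI's theorem, a finite solution set with a greatest element is therefore a lattice. If $\Phi$ is continuous, so is $G$, since it is locally bounded and has a closed graph.

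**Definition 1 -** The problem is *irreducible* if $\mathcal A(0)\ll f$, $\Phi(0)\gg0$, and there is a strongly connected directed graph on $\{1,\dots,\beta\}$ such that, for each arc $(i,j)$, $\Phi_i$ is strictly increasing and $\mathcal A_i$ strictly decreasing in $x_j$.

We call a subset of $\mathbb R^\beta$ *strictly ordered* if $u<v$ implies $u\ll v$ on it.

**Lemma 1 -** *The solution set of an irreducible problem is strictly ordered.*

*Proof.* A solution satisfies $\mathcal A_i(u)\le f_i$ if $u_i>0$, and $\mathcal A_i(u)\ge f_i$ if $u_i<\Phi_i(u)$. The case $u_i=0$ is impossible, as it gives $u_i<\Phi_i(u)$ and $\mathcal A_i(u)\le\mathcal A_i(0)<f_i$. Hence $\mathcal A(u)\le f$.

Let $u<v$ be solutions which share a coordinate. Some arc $(i,j)$ has $u_i=v_i$ and $u_j<v_j$. Then $v_i\le\Phi_i(u)<\Phi_i(v)$, so $f_i\le\mathcal A_i(v)<\mathcal A_i(u)\le f_i$, a contradiction. ∎

## § II - STATEMENT OF THE RESULTS -

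Let $S$ be a finite lattice, with extreme elements $\hat0,\hat1$ and Möbius function $\mu$. We write $a\prec t$ when $t$ covers $a$. The open interval $]a,t[$ is regarded as a space through its *order complex*, whose simplices are its chains. By P. HALL's theorem, the Euler characteristic of this complex is $\mu(a,t)+1$.

**Definition 2 -** $S$ is *N-free* if, whenever $a\prec t$, either $t$ is the only upper cover of $a$ or $a$ is the only lower cover of $t$. An interval $]a,t[$ is *long* if it is nonempty and contains no $u$ with $a\prec u\prec t$.

**Definition 3 -** A problem *realizes* $S$ if its whole solution set is order-isomorphic to $S$. The algorithm *converges globally* if (1.3) converges for every $u^0\in K$.

**Proposition 1 -** *For a finite lattice $S$ the following are equivalent:*

*(a) $S$ is realized by an irreducible problem with continuous $\Phi$ for which the algorithm converges globally for some choice of parameters;*

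*(b) $S$ is N-free and all its long intervals are contractible.*

*If (b) holds and $\theta^*\ge0$ is given, one problem with $\beta\le|S|$ gives global convergence for all parameters with $\max\theta_j\le\theta^*$.*

**Proposition 2 -** *A finite lattice is realized by an irreducible problem with continuous $\Phi$ if and only if it is N-free and $\mu(a,t)=0$ for all its long intervals.*

**Proposition 3 -** *If $\Phi$ need only be half-continuous on the right, every finite lattice is realized by an irreducible problem with global convergence for all parameters with $\max\theta_j\le\theta^*$.*

No smoothness, and no nondegeneracy of the solutions, is assumed.

We shall use a standard fact (see BJÖRNER):

(2.1) If the elements of a finite poset strictly below $u$ have a greatest one, or those strictly above $u$ have a least one, then deleting $u$ preserves the homotopy type.

To *insert* a point between $a<t$ is to add an element whose only lower cover is $a$ and whose only upper cover is $t$. The result is again a lattice. A nonempty interval with such an element as an endpoint is a cone.

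**Corollary 1 -** *There is a lattice with 22 elements which is realized by irreducible problems with continuous $\Phi$, and such that for every one of these problems and every choice of parameters, (1.3) fails to converge from some initial vector.*

*Proof.* Take the subsets of $\{1,2,3\}$. Insert a point between each of the twelve pairs $a\subset t$ of cardinalities $(1,2)$, $(0,2)$ or $(1,3)$, and add a chain $\hat0\prec c\prec c'\prec\hat1$. This lattice is N-free. Its only long interval which is not a cone is $]\hat0,\hat1[$. By (2.1), this interval has the homotopy type of the disjoint union of a circle and a point. It has Euler characteristic 1 and is not contractible. ∎

**Corollary 2 -** *No algorithm decides whether a given finite lattice has property (a).*

*Proof.* Let $\Sigma$ be a nonempty finite simplicial complex. Adjoin $\hat0,\hat1$ to its poset of nonempty faces, and insert a point between every pair $a<t$ of this lattice except $(\hat0,\hat1)$. The result is N-free. Its long intervals are cones, apart from $]\hat0,\hat1[$, which by (2.1) is homotopy equivalent to $\Sigma$. So (a) holds exactly when $\Sigma$ is contractible. Contractibility of finite complexes is undecidable, as a consequence of NOVIKOV's theorem (see the appendix of TANCER). ∎

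**Remark on earlier work -** The closest results known to us are the three fixed point theorem of AMANN and the order interval trichotomy of DANCER-HESS (see the survey of HIRSCH-SMITH). They describe what lies between two ordered fixed points, and the necessity of N-freeness is essentially a consequence of them. BACLAWSKI-BJÖRNER related Möbius functions to fixed points for maps of finite posets.

Two ideas in § IV come from elsewhere. The use of a steep term along $e$ to make arbitrary transverse dynamics monotone is due to SMALE. The order complex of a lattice, regarded as itself a lattice, is studied by BERGMAN.

## § III - NECESSITY OF THE CONDITIONS -

Here the problem is irreducible, $\Phi$ is continuous, and the solution set $S$ is a finite lattice.

**Lemma 2 -** *$S$ is N-free, and $\mu(a,t)=0$ for every long interval.*

*Proof.* Put $F(x)=G(x\vee0,x\vee0)$. For $s\in S$, let $i(s),i^+(s),i^-(s)$ be the fixed point indices at $s$ of $F(x)$, $F(x\vee s)$, $F(x\wedge s)$.

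If $F$ maps a box into itself, the composite of $F$ with the projection on that box has total index 1. For $x<y$ in $S$, Lemma 1 thus gives

$$i^+(x)+i^-(y)+\sum_{x<s<y}i(s)=1.\tag{3.1}$$

Suppose $s$ has two upper covers $c,c'$, and put $z=c\wedge c'$. Then $s\ll z$ and $F(z)\le z$, and the solutions below $z$ are those below $s$. The box $[s,z]$ gives $i^+(s)=1$. If $x<s$ is a solution, comparing the boxes $[x,z]$ and $[x,s]$ gives $i(s)=i^-(s)$. The dual statements hold if $s$ has two lower covers.

A cover $a\prec t$ violating N-freeness would therefore turn (3.1) into $2=1$. Moreover, for $s\ne\hat0,\hat1$, the number
$$w(s)=i(s)-i^+(s)-i^-(s)+1$$
vanishes if $s$ has two upper covers or two lower covers.

Let $Z$ be the matrix of the relation $<$, and $D,D^\pm$ the diagonal matrices of $i,i^\pm$. Then (3.1) reads $D^+Z+ZD^-+ZDZ=Z$. Write $\mu=(1+Z)^{-1}=1+\nu$, so that $\mu Z=Z\mu=-\nu$. Multiplying on both sides by $\mu$ gives $D^+\nu+\nu D^--\nu=\nu(D-D^+-D^-+1)\nu$, that is,

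$$\big(i^+(a)+i^-(t)-1\big)\mu(a,t)=\sum_{a<s<t}\mu(a,s)\,w(s)\,\mu(s,t).\tag{3.2}$$

If $s>a$ has a single lower cover and that cover is not $a$, then $\mu(a,s)=0$; the dual also holds. Hence only elements with $a\prec s\prec t$ contribute to (3.2).

Let $]a,t[$ be long. If $a$ has a single upper cover or $t$ a single lower cover, then $\mu(a,t)=0$ as just noted. Otherwise $i^+(a)=i^-(t)=1$, and (3.2) gives $\mu(a,t)=0$. ∎

**Lemma 3 -** *If $I=\,]a,t[$ is long and (1.3) converges from every point of the box $[a,t]$, then $I$ is contractible.*

*Proof.* For $x\in\mathbb R^\beta$, let $\lambda(x)$ be the limit of the algorithm started at the projection of $x$ on the box. It is a solution, by continuity of $G$. The map $\lambda$ is isotone and fixes the solutions in the box. Furthermore:

(3.3) If $\lambda(x)<c$ with $c\in S$, then $\lambda\le c$ near $x$; and dually.

Indeed, by Lemma 1, $u^p\ll c$ for $p\ge p_1$. Choose $p_2\ge p_1$ such that from step $p_2$ on, only iterates of rank at least $p_1$ are read. For starts near $x$, the iterates of ranks $p_1,\dots,p_2$ are still below $c$, hence so are all later ones.

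*Every line parallel to $e$ meets the interior of some $\lambda^{-1}(c)$ with $c\in I$.* Along the line, $\lambda$ is a step function increasing from $a$ to $t$. If it takes a value $c\in I$ at two points, it equals $c$ on the box they span, and we are done. Otherwise some $x$ on the line has $\lambda(x-\varepsilon e)=a$ and $\lambda(x+\varepsilon e)=t$ for all $\varepsilon>0$. By (3.3), no solution lies strictly between $\lambda(x)$ and $t$, or between $a$ and $\lambda(x)$. Since $I\ne\emptyset$, we get $a\prec\lambda(x)\prec t$, which is excluded.

Let $\pi$ be the orthogonal projection on $e^\perp$. The open sets $\pi(\operatorname{int}\lambda^{-1}(c))$, $c\in I$, cover $e^\perp$. Those containing a given point are indexed by a chain. A subordinate partition of unity therefore defines a continuous map $\Gamma$ from $e^\perp$ to the order complex $\Delta$ of $I$.

Let $\iota:\Delta\to\mathbb R^\beta$ be affine on simplices and send each vertex to the corresponding solution. To a simplex $\sigma=(c_0<\dots<c_k)$ associate
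$$I_\sigma=\{c\in I:\ c\ge c_0\ \text{ or }\ c\le c_k\}.$$
This poset contains $\sigma$ and increases with $\sigma$. It is contractible, because $c\mapsto\sup_S(c,c_0)$ is an isotone self-map lying above both the identity and the constant $c_0$, and comparable isotone maps are homotopic.

If $x\in\iota(\sigma)$, then $c_0\le x\le c_k$, and every point of $x+\mathbb Re$ is comparable with $x$. So $\Gamma\pi\iota$ maps $\sigma$ into the complex of $I_\sigma$, as does the identity. Two maps with a common contractible carrier are homotopic (BJÖRNER, Lemma 10.1). Thus the identity of $\Delta$ factors, up to homotopy, through the vector space $e^\perp$, and $\Delta$ is contractible. ∎

## § IV - CONSTRUCTION OF PROBLEMS WITH PRESCRIBED SOLUTIONS -

### Reduction to maps -

**Lemma 4 -** *Let $F:\mathbb R^\beta\to\mathbb R^\beta$ be bounded, strongly isotone and half-continuous on the right. After conjugation by a translation, $F$ is the obstacle map of an irreducible problem whose solutions are its fixed points. If all orbits of $F$ converge, the algorithm converges globally whenever $\max\theta_j\le\theta^*$.*

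*Proof.* Translate so that the values lie in $[e,be]$, and let $\Phi=F|_K$. Let $\mathcal A$ be the M-matrix with diagonal entries $\beta$ and other entries $-1$, and let $f=((\beta+\theta^*)b+1)e$. This problem is irreducible.

For $w=0$ and $u_j=\Phi^j(w')$, the first factor in (1.2) has negative entries. So $G(0,w')=\Phi(w')$, and by isotonicity $G(w,w')=\Phi(w')$ for all $w\in K$. Hence, for $nr\alpha\le p\le(n+1)r\alpha$, each block of $u^p$ is that of the $n$-th or the $(n+1)$-th iterate of $u^0$ under $\Phi$. ∎

The case $|S|=1$ is trivial, so assume $|S|\ge2$. In what follows, $S$ satisfies the conditions of Proposition 2. The *contractible case* is that in which it also satisfies (b).

A nonempty compact set $Y$ with $F(Y)=Y$ is *chain transitive* if, for all $x,x'\in Y$ and $\varepsilon>0$, there is a sequence $x=x_0,\dots,x_n=x'$ in $Y$, with $n\ge1$, such that $|x_{i+1}-F(x_i)|\le\varepsilon$. We call $F$ *gradient-like* if all such sets are single points.

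### A sublattice of $S$ -

*Mark* each pair $a<t$ such that $]a,t[$ has at least two elements and is not long, and choose $u_{a,t}$ with $a\prec u_{a,t}\prec t$. For such a pair, $a$ has two upper covers and $t$ has two lower covers. By N-freeness, $a$ and $t$ are the only covers of $u_{a,t}$. Deleting all the $u_{a,t}$ therefore leaves a sublattice $L$, which contains the ends of the marked pairs.

Call a pair $a<t$ of $L$ *superfluous* if it is neither marked nor a cover of $S$. Its interval in $S$ is then long or a single point. By (2.1), its interval in $L$ has the same homotopy type. Hence:

(4.1) For a superfluous pair, $\mu_L(a,t)=0$. In the contractible case, its interval in $L$ is contractible.

### A model map -

Index the coordinates by $L\setminus\{\hat0\}$, so that $\beta=|L|-1$. Let $v_a$ be the indicator vector of $\{c:c\le a\}$, and put $\sigma(x)=\sum_cx_c$. Define
$$\operatorname{cl}(x)_c=\max_{X:\ c\le\sup X}\ \min_{b\in X}x_b,$$
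where $X$ runs over nonempty sets of indices.

The map $\operatorname{cl}$ is isotone and commutes with every nondecreasing function applied to all coordinates. We have $\operatorname{cl}(x)_c\ge\tau$ exactly when $c\le\sup\{b:x_b\ge\tau\}$. So $\operatorname{cl}$ is idempotent. Its values, which we call *closed* vectors, are the vectors whose upper level sets all have the form $\{c:c\le a\}$.

Put $\eta=1/(64\beta)$. Let $J:\mathbb R\to\mathbb R$ be piecewise linear, with slopes at least $\eta$, and with $|J|\le1/16$ on $[-2\beta,2\beta]$. Let $\psi(\tau)$ be the projection of $2\tau-\frac12$ on $[0,1]$, applied to each coordinate. Set
$$F_0(x)=\psi\big(\operatorname{cl}(x)+J(\sigma(x))\,e\big).$$
This map is isotone, its values are closed, and

$$F_0(x)=v_a\quad\text{if }|x-v_a|\le1/8.\tag{4.2}$$

The coordinates of a fixed point $x$ can only be $0$, $1$ or $\frac12-2J(\sigma(x))$. The fixed points are therefore the $v_a$ and, for each pair $a<t$, exactly one point
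$$m_{a,t}=v_a+\gamma(v_t-v_a),\qquad\gamma=\tfrac12-2J(\sigma(m_{a,t}))\in[\tfrac38,\tfrac58].$$
Their order is given by

$$v_c\le m_{a,t}\iff c\le a,\qquad m_{a,t}\le v_c\iff t\le c,\qquad m_{a,t}<m_{a',t'}\iff t\le a'.\tag{4.3}$$

For the last relation, $m_{a,t}<m_{a',t'}$ forces $\gamma'<\gamma$, so coordinate $t$ of $m_{a',t'}$ must equal 1. The converse is clear.

### The dynamics on a face -

Fix $a<t$, and let $I=\{c:c\le t,\ c\not\le a\}$ and $e_I=v_t-v_a$. Let $H$ be the space of vectors supported on $I$ with zero sum, and $\pi$ the orthogonal projection on $H$. We give $H$ the norm $\|y\|=\max_Iy-\min_Iy\ge|y|$.

A point of the face $[v_a,v_t]$ is written $x=v_a+se_I+y$ with $y\in H$. Then $\operatorname{cl}(x)=v_a+se_I+\operatorname{cl}_I(y)$, where $\operatorname{cl}_I$ is defined on $I$ like $\operatorname{cl}$, using the sets $X\subset I$ with $c\le\sup(X\cup\{a\})$.

The map $R=\pi\operatorname{cl}_I$ is Lipschitz and positively homogeneous, with $\|Ry\|\le\|y\|$. It retracts $H$ onto the cone $C=\{y:\operatorname{cl}_Iy=y\}$. By decomposition into level sets, each nonzero $y\in C$ is uniquely $\sum\tau_k\pi(v_{c_k})$, with $\tau_k>0$ and $(c_k)$ a chain of $]a,t[$ in $L$. Its norm is $\sum\tau_k$. Thus
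$$B=\{y\in C:\|y\|=1\}$$
is a realization of the order complex of that interval.

The face is invariant under $F_0$. Where the $I$-coordinates of $F_0(x)$ lie in $]0,1[$, the map acts on it by

$$s'=2s-\tfrac12+2J\big(\sigma(v_a)+|I|s\big)+2\operatorname{mean}_I\operatorname{cl}_I(y),\qquad y'=2Ry.\tag{4.4}$$

**Lemma 5 -** *For a superfluous pair there is a Lipschitz map $h:H\to H$ without fixed points, equal to $2R$ outside a bounded set. In the contractible case, $h$ can be chosen with no bounded orbit.*

*Proof.* By (4.2), $F_0$ maps $[v_a-e/8,v_t+e/8]$ into $[v_a,v_t]$. So the fixed points in this face have total index 1, and each $v_c$ has index 1. This holds for all pairs. Since also $\sum_{a\le a'\le t'\le t}\mu_L(a',t')=1$, induction shows that $m_{a,t}$ has index $\mu_L(a,t)$.

Near $m_{a,t}$, the values of $F_0$ lie in the face, so the index can be computed from (4.4). The equation $y=2Ry$ forces $y=0$, so the mean term can be removed by a homotopy. The remaining map of $s$ has index $-1$. Hence $2R$ has index $-\mu_L(a,t)=0$ at the origin. By HOPF's theorem, the field $y-2Ry$ on the unit sphere, having degree zero, extends to the ball without zeros. Approximating the extension by a Lipschitz one gives $h$.

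In the contractible case, $B$ is a retract of the cone $\{y\in C:\|y\|\le1\}$. By relative simplicial approximation there is a piecewise linear retraction $g$. Extended by the identity to the rest of $C$, it is Lipschitz. Let $\varphi$ be a Lipschitz cutoff with values in $[0,1]$, equal to 1 on $[0,2]$ and to 0 beyond 3. Put
$$h(y)=2Ry+2\varphi(\|y\|)\big(g(Ry)-Ry\big).$$
If $\|Ry\|\ge1$, then $h(y)=2Ry$. Otherwise $\|h(y)\|\le2$, and so $h(h(y))=2g(Rh(y))$. In both cases the orbit reaches a point of $C$ of norm at least 2, and it doubles at each later step. ∎

### Removal of the superfluous points -

Let $Tx=x+\eta\sigma(x)e$. This map is invertible and strongly isotone.

**Lemma 6 -** *There is a bounded Lipschitz isotone map whose fixed point set is strictly ordered and isomorphic to the set of the $v_a$ and the non-superfluous $m_{a,t}$. In the contractible case it is gradient-like.*

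*Proof.* **The perturbation.** For each superfluous pair put $q=h-2R$, and for the other pairs put $q=0$. Given $\rho>0$, conjugate $h$ by a homothety so that $\|q\|\le\rho$ everywhere and $q(y)=0$ for $\|y\|\ge\rho$. This does not change the Lipschitz constant of $q$. Put
$$P_{a,t}(x)=\chi\big(|x-m_{a,t}|/\rho\big)\,q(\pi x),\qquad F_1=F_0+\sum P_{a,t},$$
where $\chi$ equals 1 on $[0,9]$, vanishes beyond 10, and is affine in between. The $P_{a,t}$ have a Lipschitz constant $\ell$ independent of $\rho$ and $J$.

We now fix $J$, and then $\rho$. Put $\eta'=\eta/(1+\beta\eta)$, and take $M$ with $2\eta'(M/\eta-1)\ge\ell$. Start from $J(\tau)=2\eta\tau$. Alter it near the finitely many numbers $\sigma(m_{a,t})$ so that it keeps its values there, has slope $M$ near them, and has slopes at least $\eta$ everywhere. The points $m_{a,t}$ do not move.

Take $\rho<1/100$ so small that, on each cube $Q_{a,t}=\{|x-m_{a,t}|<11\rho\}$, the slope of $J$ at $\sigma(x)$ is $M$ and the $I$-coordinates of $F_0$ and $F_1$ lie in $]0,1[$. These cubes are disjoint. The map $F_1$ takes values in $[0,e]$ and satisfies (4.2).

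**Monotonicity.** Let $e_c$ be a basis vector. Then $T^{-1}e_c=e_c-\eta'e$, whose coordinate sum is $\eta'/\eta$. A displacement $\tau T^{-1}e_c$, $\tau>0$, lowers each coordinate of $\operatorname{cl}$ by at most $\tau\eta'$, and raises $J\circ\sigma$ by at least $\tau\eta'$. Inside $Q_{a,t}$ it raises the $I$-coordinates of $F_0$ by at least $2\tau\eta'(M/\eta-1)\ge\ell\tau$, which dominates the variation of $P_{a,t}$. Hence $F_1T^{-1}$ is isotone, and so is $F_1$.

**Chain transitive sets.** Let $Y$ be chain transitive for $F_1$. By (4.2) and isotonicity, if one point of $Y$ is above $v_c-e/8$, then all of $Y$ is above $v_c$; and dually. Choose $a$ maximal and $t$ minimal such that $Y\subset[v_a,v_t]$. If $a=t$, then $Y=\{v_a\}$. Assume $a<t$.

If $Y$ meets $Q_{a',t'}$, comparison of coordinates gives $a\le a'$ and $t'\le t$, while the preceding observation gives $Y\subset[v_{a'},v_{t'}]$. So $(a',t')=(a,t)$.

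If $x\in Y\setminus Q_{a,t}$, then $F_0(x)=F_1(x)$ is a closed vector of $Y$. An $I$-coordinate equal to 1 would put it above some $v_{a'}$ with $a'>a$. An $I$-coordinate equal to 0 would put it below some $v_{t'}$ with $t'<t$. Both are excluded. Consequently (4.4) describes $F_1$ on all of $Y$, with $\chi q(y)$ added to $y'$.

No point of $Y$ has $y\in C$ and $\|y\|\ge\rho$, since $y$ would then double forever. So $\|y\|\ge\rho$ implies $\|y'\|<\rho$, while $\|y\|<\rho$ implies $\|y'\|\le3\rho$. As $F_1(Y)=Y$, we have $\|y\|\le3\rho$ on $Y$.

Next, (4.4) gives $|s'-\gamma|\ge2|s-\gamma|-2\|y\|$. Applied at a point maximizing $|s-\gamma|$, this gives $|s-\gamma|\le6\rho$ on $Y$. Therefore $|x-m_{a,t}|\le9\rho$ and $\chi=1$ on $Y$.

- If the pair is not superfluous, these estimates hold with any positive number in place of $\rho$. So $Y=\{m_{a,t}\}$.
- If it is superfluous, then $y'=h(y)$ on $Y$. By Lemma 5, $Y$ is not a fixed point, and in the contractible case $Y$ cannot exist.

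Thus $F_1$ has the required fixed points, and is gradient-like in the contractible case.

**Strict order.** Take $TF_1T^{-1}$, which is isotone. If $x,x'$ are fixed by $F_1$ and $Tx\le Tx'$, applying $F_1T^{-1}$ gives $x\le x'$. Conversely, $x<x'$ gives $Tx\ll Tx'$. ∎

By (4.3), the $v_a$ and the $m_{a,t}$ of marked pairs form a copy of $S$. One unwanted fixed point remains for each cover $a\prec t$ of $S$ with both ends in $L$.

### Removal of the points on covers -

**Lemma 7 -** *Let $F$ be bounded, Lipschitz and isotone, with fixed points $a\ll t$. There is a map $F'$ of the same kind whose fixed points are those of $F$ outside $\{x:x\ll t,\ x\not\le a\}$. If $F$ is gradient-like, so is $F'$.*

*Proof.* Put $\kappa(x)=\max_i(x_i-a_i)/(t_i-a_i)$. The excluded set is $\{0<\kappa<1\}$. Let $g(\kappa)=\max(0,2\kappa-1)$ for $\kappa\le1$, and $g(\kappa)=1+M(\kappa-1)$ for $\kappa\ge1$. Set
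$$F'(x)=F(x)\wedge\big(a+g(\kappa(x))(t-a)\big).$$
We have $x\le a+\kappa(x)(t-a)$. Hence $F'=F$ where $\kappa\le0$. Since $F$ is Lipschitz, $F'=F$ also where $\kappa\ge1$, provided $M$ is large.

Moreover $\kappa(F'(x))\le g(\kappa(x))$. If $\kappa(x)=c\in\,]0,1[$, then $g(c)<c$, so for small $\varepsilon$ an $\varepsilon$-chain issuing from $x$ stays in $\{\kappa<c\}$ and cannot return. The chain transitive sets of $F'$, and in particular its fixed points, therefore lie where $F'=F$. ∎

If $a$ is the only lower cover of $t$ in $S$, then by (4.3) Lemma 7 removes the point corresponding to $m_{a,t}$ and no other. Otherwise, by N-freeness, $t$ is the only upper cover of $a$, and we use the dual lemma. After finitely many steps, the fixed point set is a strictly ordered copy of $S$.

### Passage to a strongly isotone map -

We use CONLEY's theorem in the following form (see NORTON for non-invertible maps). A continuous self-map $F$ of a compact metric space has a continuous function $W$ with $W(F(x))<W(x)$ outside the chain recurrent set, which is the union of the chain transitive sets.

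**Lemma 8 -** *Let $F$ be bounded, Lipschitz and isotone, with a finite strictly ordered fixed point set $S$. There is a bounded, continuous, strongly isotone map $\tilde F$ with the same fixed points. If $F$ is gradient-like, $\tilde F$ can be chosen so that all its orbits converge.*

*Proof.* Let $X$ be a compact box containing the 1-neighbourhood of the range of $F$. In the gradient-like case, take $W$ on $X$ as above. By compactness, there is a nondecreasing function $\varepsilon:[0,\infty[\to[0,1]$, vanishing only at 0, with the following property. If $x\in X\setminus S$ and $|z-F(x)|\le\varepsilon(\operatorname{dist}(x,S))$, then $z\ne x$, and in the gradient-like case $W(z)<W(x)$.

Let $S_j$ be the set of $j$-th coordinates of the points of $S$, and put
$$E(x)=\frac1\beta\sum_j\int_0^{x_j}\exp(-|\tau|)\,\varepsilon(\operatorname{dist}(\tau,S_j))\,d\tau.$$
Then $|E|\le1$, and $E$ is strictly increasing in each variable. Also $|E(x)-E(s)|\le\varepsilon(|x-s|)$ for $s\in S$ and $|x-s|\le1$. Define
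$$\Psi_i(z)=\max\Big\{-1,\ \max_{s\in S}\Big[E(s)-M\max\big(0,\ \max_j(z_j-s_j)-\rho,\ s_i-z_i-\rho\big)\Big]\Big\}.$$
For distinct $s,s'\in S$, strict order gives $\max\big(\max_j(s'_j-s_j),\,s_i-s'_i\big)>0$. So for $\rho$ small and $M$ large, $\Psi=E(s)e$ near each $s\in S$.

The function $\Psi_i$ is $M$-Lipschitz and antitone in $z_j$ for $j\ne i$. Hence $z-\delta\Psi(z)$ is isotone for $0<\delta\le1/M$, and
$$\tilde F(x)=F(x)-\delta\Psi(F(x))+\delta E(x)e$$
is strongly isotone.

Near $s\in S$ we have $\tilde F-F=\delta(E-E(s))e$, and everywhere $|\tilde F-F|\le2\delta$. For small $\delta$, therefore, $\tilde F$ takes values in $X$ and $|\tilde F(x)-F(x)|\le\varepsilon(\operatorname{dist}(x,S))$. So its fixed point set is $S$.

In the gradient-like case, $W$ decreases strictly under $\tilde F$ on $X\setminus S$. All cluster points of an orbit thus lie in $S$, and consecutive differences tend to 0. Since $S$ is finite, the orbit converges. ∎

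### End of the proofs -

*Propositions 1 and 2.* Necessity follows from Lemmas 2 and 3. Sufficiency follows from Lemmas 6, 7, 8 and 4, applied in this order. ∎

*Proposition 3.* For an arbitrary finite lattice take $L=S$, with $v_a$ and $T$ as above. The points $Tv_a$ form a strictly ordered copy of $S$, and $|Tv_a-v_a|\le1/64$. Put
$$V(x)=Tv_{\sup\{c\,:\,x_c\ge1/2\}},\qquad E(x)=\sum_c\arctan x_c,\qquad F=V+\delta\,(E-E\circ V)\,e.$$
The map $V$ is isotone, and $V(x^p)=V(x)$ for large $p$ when $x^p\downarrow x$. For small $\delta$, the map $V-\delta(E\circ V)e$ is still isotone. So $F$ is strongly isotone and half-continuous on the right.

For small $\delta$, $F$ also takes its values in the cubes $|x-Tv_a|\le1/4$, and on each of them it is a contraction fixing $Tv_a$. Lemma 4 concludes. ∎

**Remarks -**

- Lemma 3 uses only that the schedule is fixed in advance, that each block is updated infinitely often, and that the ranks of the iterates read tend to infinity. Corollary 1 therefore holds for all such multiprocessor versions with delays, in the sense of CHAZAN-MIRANKER.

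- By Lemmas 4 and 8, Proposition 2 also characterizes the finite fixed point lattices of bounded, continuous, strongly isotone maps of $\mathbb R^\beta$, with $\beta$ free. Proposition 1 characterizes those of such maps whose orbits all converge.

- Irreducibility cannot be dropped. For any finite lattice, the continuous map $\operatorname{cl}(e\wedge(2x\vee0))$ has exactly the fixed points $v_a$, and all its orbits converge.

- We have not determined which lattices occur in a prescribed dimension $\beta$.

## BIBLIOGRAPHY

AMANN, H. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Review* 18 (1976), 620-709.

BACLAWSKI, K. ; BJÖRNER, A. Fixed points in partially ordered sets. *Adv. Math.* 31 (1979), 263-287.

BERGMAN, G.M. Simplicial complexes with lattice structures. *Algebr. Geom. Topol.* 17 (2017), 439-486.

BJÖRNER, A. Topological methods. *Handbook of Combinatorics*, Elsevier (1995), 1819-1872.

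CHAZAN, D. ; MIRANKER, W. Chaotic relaxation. *Linear Algebra Appl.* 2 (1969), 199-222.

CONLEY, C. *Isolated invariant sets and the Morse index.* CBMS 38, Amer. Math. Soc. (1978).

DANCER, E.N. ; HESS, P. Stability of fixed points for order-preserving discrete-time dynamical systems. *J. Reine Angew. Math.* 419 (1991), 125-139.

HIRSCH, M.W. ; SMITH, H.L. Monotone maps: a review. *J. Difference Equ. Appl.* 11 (2005), 379-398.

MIELLOU, J.C. A mixt relaxation algorithm applied to quasi-variationnal inequations. *Proc. 7th IFIP Conference on Optimization Techniques* (Nice, 1975), Springer (1976).

NORTON, D.E. The fundamental theorem of dynamical systems. *Comment. Math. Univ. Carolin.* 36 (1995), 585-597.

SMALE, S. On the differential equations of species in competition. *J. Math. Biol.* 3 (1976), 5-7.

TANCER, M. Recognition of collapsible complexes is NP-complete. *Discrete Comput. Geom.* 55 (2016), 21-38.

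TARSKI, A. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.* 5 (1955), 285-309.
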